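# Target Localization from Random Samples of a Separable Unimodal Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target is to be located from $m$ samples of its field, taken at independent uniform positions in $[0,1]^d$ with $d\ge2$ fixed. The field is separable, unimodal and bounded away from zero, and its decay profile is unknown. No two samples share a row or a column, yet we show that localization is nearly as accurate as in one dimension. For a peak of order $\beta\ge1$ and Gaussian noise of level $\sigma\le1$, a linear program followed by sign tests has error $O\big(((\sigma+1/m)^2/m)^{1/(2\beta+1)}\big)$ in probability, with no continuity assumption. This rate is minimax if $\beta=1$ or $\sigma\ge1/m$. For Lipschitz fields with an interior target, the axes of separability may be rotated by an unknown amount at a logarithmic cost. This cost is unavoidable when $\beta=2$ and $\sigma\ge(\ln m)/m$. Finally, we study the smallest region that noise-free samples *guarantee* to contain the target. For Lipschitz fields with $\beta=1$ and known axes, its diameter is, with high probability, of order $(\ln m)/m$ if $d=2$. If $d\ge3$, it equals
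$$m^{-1}\exp\sqrt{2\ln(d-1)\ln m}$$
up to powers of $\ln m$.

## I. Introduction

Sonar surveys, pollution monitoring and radio surveillance all require the position of a target to be inferred from a few readings of the field around it. The propagation law is seldom known, so it is natural to rely on qualitative structure. Choudhary, Kumar, Narayanan and Mitra [1] proposed two such properties: the field factors along known axes, and it decays away from the target. They asked how well the target can be localized from random samples that are too few to reconstruct the field. Each stage of their algorithm completes a rank-one matrix and then applies unimodal regression.

In this paper, we study the limits of one such stage. As an example, take $m$ noise-free random samples of a Laplacian field in the plane. The brightest sample misses the target by about $m^{-1/2}$. Separability alone does not help, since each sample has its own row and column and any positive readings fit a rank-one model. We show that separability and unimodality together reduce the error to order $1/m$.

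### A. Contributions and Organization

We consider positive fields of bounded dynamic range in a fixed dimension.

1. Theorem 1 gives a trade-off between sample size, noise and error for known axes. It allows discontinuous profiles and holds down to zero noise. It is minimax for Laplacian-type peaks at every $\sigma\le1$, and for flatter peaks when $1/m\le\sigma\le1$.
2. Theorem 2 removes the requirement of known axes, for Lipschitz fields with an interior target. The axes need not be identifiable. The loss is logarithmic, and it is necessary for quadratic peaks when $\sigma\ge(\ln m)/m$.
3. Theorem 3 bounds the set of all target positions consistent with noise-free data, for known axes and any profile. For Lipschitz Laplacian-type fields, Theorem 4 matches it up to a constant if $d=2$ and up to powers of $\ln m$ if $d\ge3$.

Section II describes the model, Section III states the results, and Section IV concludes. All proofs are in Appendices A–E.

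### B. Related Work

One stage of the algorithm in [1] uses order $n\log^2n$ entries of an $n\times n$ matrix. For a fixed field, its analysis guarantees that the search area shrinks by a constant factor. Chen and Mitra [2] treat a different class, radially symmetric Lipschitz fields in the plane. Using symmetry and further regularity conditions, they obtain noise-free squared error $O(m^{-2+\alpha})$ for some $0<\alpha<1/2$. Adaptive sampling is studied in [3].

Without separability, the minimax rate for the mode of a density is $m^{-1/(2\beta+d)}$ [4]. At a fixed noise level, one-dimensional estimation rates are classical for additive, additive isotone and projection pursuit regression [5]–[7]. Those results do not describe vanishing noise, where the error caused by the random positions becomes the main difficulty. The distinction between guarantees for each function and for all functions at once is discussed in [8].

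We borrow several ideas. Interval trimming is standard in unimodal search [9]. Theorem 2 combines the annihilation of ridge functions by differences [10], repeated estimation of residuals [11], and pairwise estimators over a union of models [12]. Inequality (8) adapts the expander argument of [13].

### C. Notation

We write $L=\ln m$ and $q=d-1$. A function is *unimodal with mode* $u$ if it is non-decreasing up to $u$ and non-increasing from $u$ on. The *$n$-grid* divides $[0,1]$ into $n$ equal *cells*. An *additive* function has the form $\sum_k\delta_k(x_k)$. It is a *step function* if every $\delta_k$ is constant on cells. The oscillation of a function is its supremum minus its infimum. The constants $c,C>0$ may change between lines and never depend on $m$ or $\sigma$. All statements are for sufficiently large $m$.

## II. System Model

### A. Target Field Assumptions

Let $X_1,\dots,X_m$ be independent and uniform on $[0,1]^d$. We observe these positions and
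$$Y_i=H(X_i)+\sigma\xi_i,\qquad 0\le\sigma\le1,$$
where the $\xi_i$ are independent standard normal variables. The target is at $\theta$, and $h=\ln H$. We use the following assumptions.

- **(A1)** $h(x)=\sum_{k=1}^d f_k(x_k)$.
- **(A2)** Each $f_k$ is unimodal with mode $\theta_k$.
- **(A3)** $-V\le h\le0$ for some $V>0$.
- **(A4)** For some $\lambda>0$ and $\beta\ge1$, each $f_k(u)+\lambda|u-\theta_k|^\beta$ is also unimodal with mode $\theta_k$.

We call $\beta$ the *order* of the peak. Laplacian fields have order 1. Gaussian fields and products of Cauchy profiles have order 2. Under (A4),
$$|f_k(u)-f_k(u')|\ge\lambda|u-u'|^\beta\quad\text{for }u,u'\text{ on the same side of }\theta_k. \tag{1}$$
Under (A1)–(A3), the total variations of the $f_k$ sum to at most $2V$.

### B. Consistent Target Positions

An additive function is *admissible* if its components are unimodal. A *mode* of it is any vector of modes of its components. For $\sigma=0$, define
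$$\Theta_m=\{\text{modes of admissible }g\text{ with }g(X_i)=h(X_i)\text{ for all }i\}.$$
This is the smallest region that the data, (A1) and (A2) guarantee to contain the target. It is the ideal version of the bounding box computed in [1].

## III. Localization Approach

### A. The Algorithm

Half of the samples give a rough fit of the factors. This fit is used to remove all factors but one from the other half. The algorithm needs $V$, but not $\sigma$, $\lambda$ or $\beta$.

**Algorithm 1.**

- **(S1)** Let $m_1=\lfloor m/2\rfloor$ and $N=\lfloor\kappa m_1\rfloor$, with $\kappa$ from Lemma 1. Put $Z_i=\ln\max(Y_i,e^{-V})$. Find a step function $\phi=\sum_k\phi_k$ on the $N$-grid that minimizes $\sum_{i\le m_1}|Z_i-\phi(X_i)|$. Perform the remaining steps for each axis $k$.
- **(S2)** For $i>m_1$, put $R_i=Y_i\exp\big(-\sum_{l\ne k}\phi_l(X_{il})\big)$.
- **(S3)** To test a closed interval $Q$, pair the samples $i>m_1$ having $X_{ik}$ in its first quarter with those $i'>m_1$ having $X_{i'k}$ in its last quarter. Form as many disjoint pairs as possible, in index order. Say that $Q$ *points left* if $\sum\operatorname{sgn}(R_i-R_{i'})>0$, and *right* otherwise.
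- **(S4)** Start from $[0,1]$, and split the current interval into quarters $Q_1,\dots,Q_4$. If $Q_2$ points left, keep $Q_1\cup Q_2$. Otherwise keep $Q_3\cup Q_4$ if $Q_3$ points right, and $Q_2\cup Q_3$ if it points left. After $\lceil\log_2m\rceil$ halvings, return the midpoint $\hat\theta_k$.

### B. Localization-Accuracy Trade-off

In this subsection, constants may depend on $d,V,\lambda,\beta$ and $\Lambda$.

**Theorem 1.** *(a) For every $p>0$ there is a constant $C$ such that, under (A1)–(A4), Algorithm 1 satisfies*
$$\|\hat\theta-\theta\|\le C\left(\frac{(\sigma+1/m)^2}{m}\right)^{1/(2\beta+1)}$$
*with probability at least $1-p$.*

*(b) Let $V\ge2d\lambda$. For every estimator, some field satisfying (A1)–(A4) causes an error of at least $c\max\{1/m,(\sigma^2/m)^{1/(2\beta+1)}\}$ with probability at least $1/4$.*

*Proof:* Appendix B.

The lower bound holds even if all factors but one are revealed. Thus the other $d-1$ unknown profiles cost no more than extra noise of size $1/m$.

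**Theorem 2.** *Consider the fields that satisfy (A3) and have the form*
$$h(x)=\sum_{k=1}^df_k(\langle b_k,x-\theta\rangle),\qquad\theta\in[\tfrac13,\tfrac23]^d.$$
*Here $(b_k)$ is an unknown orthonormal basis, each $f_k:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz, and $f_k(u)+\lambda|u|^\beta$ is unimodal on $[-\sqrt d,\sqrt d]$ with mode $0$.*

*(a) There is an estimator, depending on $\sigma$ and the class constants, that satisfies*
$$\|\hat\theta-\theta\|\le C\left(\frac{(\sigma+L/m)^2L}{m}\right)^{1/(2\beta+1)}$$
*with probability at least $1-1/m$.*

*(b) Let $\beta=2$, $\sigma\ge L/m$, $V\ge2d\lambda$ and $\Lambda\ge5\lambda\sqrt d$. For every estimator, some such field causes an error of at least $c(\sigma^2L/m)^{1/5}$ with probability at least $1/4$.*

*Proof:* Appendix C.

An isotropic Gaussian field is separable in every orthonormal basis, so the axes cannot in general be learned first. The estimator in (a) never selects a basis.

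### C. Guaranteed Localization

In this subsection, constants depend only on $d$. For $d=2$, put $\rho^-=\rho^+=L/m$. For $d\ge3$, put
$$\rho=m^{-1}\exp\sqrt{2\ln(d-1)\ln m},\qquad\rho^-=L^{-6}\rho,\qquad\rho^+=L^{3/2}\rho .$$

**Theorem 3.** *Assume (A1)–(A3), and let $r=C\rho^+$. With probability $1-O(1/m)$, the following holds for every admissible $g$ with $\max_i|g(X_i)-h(X_i)|\le V/m$, every mode $\theta'$ of $g$, and every $k$. On the points between $\theta_k$ and $\theta'_k$ that are at distance at least $r$ from both, $f_k$ oscillates by at most $2Vr$. In particular, under (A4),*
$$|\theta'_k-\theta_k|\le2r+(2Vr/\lambda)^{1/\beta}.$$

*Proof:* Appendix D.

**Theorem 4.** *Assume (A1)–(A4) with $\beta=1$, and let $f_1$ be $\Lambda$-Lipschitz. With probability $1-o(1)$, the set $\Theta_m$ contains a point at distance $c(\lambda/\Lambda)\rho^-$ from $\theta$.*

*Proof:* Appendix E.

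We make three observations.

1. Theorem 3 covers positive unimodal rank-one $n\times n$ matrices, viewed as step fields. It requires no relation between $m$ and $n$.
2. For a Laplacian field with $d\ge3$, the diameter of $\Theta_m$ exceeds the estimation error $1/m$ by more than any power of $L$. There is no conflict with Theorem 1, because the competing field in Theorem 4 depends on the sample positions.
3. The rate $\rho$ has a simple heuristic explanation. A change of size $t$ in one factor extends over about $mt$ samples. Each of them passes a change of size $t/q$ to the other factors, and so on. This cascade must subside before it reaches all the samples. The product of the terms $mt/q^j$ that exceed one equals $m$ when $t\approx\rho$.

The proofs rest on three lemmas. The first gives accuracy $1/m$ on most of each axis. The other two bound the cascade from above and from below. Fix $\gamma=1/(64d)$ and $\alpha=\gamma/(3d+3)$.

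**Lemma 1.** *There is $\kappa=\kappa(d)\in(0,1)$ such that, with $N=\lfloor\kappa m\rfloor$, the following holds with probability at least $1-e^{-cm}$ for all $\nu\ge0$ and all measurable additive $\delta$. Suppose that $|\delta(X_i)|\le\nu$ for all but at most $\alpha m$ samples, and that each $\delta_k$ oscillates by at most $\nu$ on all but at most $\alpha N$ cells of the $N$-grid. Then there are constants $c_k$ with*
$$\Big|\sum_kc_k\Big|\le C\nu,\qquad\operatorname{Leb}\{|\delta_k-c_k|>C\nu\}\le\gamma\quad\text{for all }k.$$

*Proof:* Appendix A.

**Lemma 2.** *In the setting of Theorem 3, with probability $1-O(1/m)$, every such $g$ has constants $c_k$ with the following property. On no interval of length $r$ is $g_k-f_k-c_k$ everywhere above $Vr$, or everywhere below $-Vr$.*

*Proof:* Appendix D.

**Lemma 3.** *Let $t=c\rho^-$, and fix an interval $I$ of length $t$. With probability $1-o(1)$, the following holds for every $y\in[-t,t]^m$ supported on $\{i:X_{i1}\in I\}$. Some additive $\delta$ with 1-Lipschitz components satisfies $\delta(X_i)=y_i$ for all $i$.*

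*Proof:* Appendix E.

### D. Complexity Computations

Algorithm 1 solves one linear program with $O(m)$ variables and constraints, followed by $O(m\log m)$ operations. Membership in $\Theta_m$ is a linear feasibility problem that depends only on the order of the candidate's coordinates among those of the samples. Hence $(2m+1)^d$ such problems determine $\Theta_m$. The estimator of Theorem 2 uses $m^{O(d^2)}$ statistics and is not intended for practical use.

## IV. Conclusions

For separable unimodal fields of bounded dynamic range, random samples localize the target at a one-dimensional rate, down to a noise floor of order $1/m$. For Lipschitz fields with an interior target, an unknown rotation costs at most logarithmic factors. For Lipschitz Laplacian-type fields, a guaranteed region costs a factor $\ln m$ in the plane and a larger, subpolynomial factor in higher dimensions.

Our constants depend on $d$ and $V$, and adaptive sampling is not addressed. We have no matching lower bound for Theorem 1 when $\beta>1$ and $\sigma\ll1/m$. The logarithm in Theorem 2 is proved necessary only for $\beta=2$, and the power of $L$ between Theorems 3 and 4 remains open for $d\ge3$.

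## References

[1] S. Choudhary, N. Kumar, S. Narayanan and U. Mitra, "Active target localization using low-rank matrix completion and unimodal regression," arXiv:1601.07254.

[2] J. Chen and U. Mitra, "Unimodality-constrained matrix factorization for non-parametric source localization," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[3] P. Narayanamurthy and U. Mitra, "Uncertainty-based non-parametric active peak detection," arXiv:2205.02376.

[4] E. Arias-Castro, W. Qiao and L. Zheng, "Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity," arXiv:2104.07870.

[5] C. J. Stone, "Additive regression and other nonparametric models," *Ann. Statist.*, vol. 13, 1985.

[6] E. Mammen and K. Yu, "Additive isotone regression," arXiv:0709.0888.

[7] H. Chen, "Estimation of a projection-pursuit type regression model," *Ann. Statist.*, vol. 19, 1991.

[8] M. Sonnleitner and M. Ullrich, "On the power of iid information for linear approximation," arXiv:2310.12740.

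[9] R. Combes and A. Proutiere, "Unimodal bandits without smoothness," arXiv:1406.7447.

[10] A. Pinkus, *Ridge Functions*. Cambridge Univ. Press, 2015.

[11] D. Krieg, "Optimal Monte Carlo methods for $L^2$-approximation," *Constr. Approx.*, vol. 49, 2019.

[12] A. Juditsky and A. Nemirovski, "Near-optimal recovery of linear and $N$-convex functions on unions of convex sets," *Inf. Inference*, vol. 9, 2020.

[13] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," *Proc. Allerton Conf.*, 2008.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

## Appendix A: Proof of Lemma 1

Let $P$ be the uniform measure and $P_m$ the empirical measure. A class of sets of VC dimension $v$ satisfies $\mathbb E\sup|P_m-P|\le C\sqrt{v/m}$ [14, Sec. 8.3]. Step functions form a vector space of dimension at most $dN$, so the sets $\{\phi>0\}$ have VC dimension at most $dN$. For small $\kappa$, McDiarmid's inequality therefore gives $|P_m-P|\le\alpha$ on all these sets, with probability at least $1-e^{-cm}$. Assume this event.

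Let $\phi$ be the step function whose components agree with those of $\delta$ at cell midpoints. The exceptional cells of each axis have $P$-measure at most $\alpha$, and hence $P_m$-measure at most $2\alpha$. Thus
$$P_m\{|\phi|>(d+1)\nu\}\le(2d+1)\alpha .$$
The same set has $P$-measure at most $(2d+3)\alpha$, and so $P\{|\delta|>(2d+1)\nu\}\le\gamma$.

By Fubini's theorem, some line parallel to axis $k$ meets this last set in length at most $\gamma$. On that line, $\delta=\delta_k-c_k$ for a constant $c_k$. This proves the second assertion. Since $(d+1)\gamma<1$, at some point $|\delta|$ and all the $|\delta_k-c_k|$ are at most $(2d+1)\nu$. This proves the first. ∎

## Appendix B: Proof of Theorem 1

### A. Upper Bound

Put $\tau=\sigma+1/m$ and $r=(\tau^2/m)^{1/(2\beta+1)}$, so that $r\ge1/m$. Constants may depend on $p$.

*The rough fit.* Let $\bar h$ be the midpoint step approximation of $h$. By optimality in (S1),
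$$\sum_{i\le m_1}|\phi-h|(X_i)\le2\sum_{i\le m_1}|Z_i-h(X_i)|+\sum_{i\le m_1}|\bar h-h|(X_i).$$
The right side has mean at most $m_1(2e^V\sigma+2V/N)$. By Markov's inequality, with probability at least $1-p/4$ we have $|\phi-h|\le C\tau$ at all but $\alpha m_1$ of these samples. Each $f_k$ oscillates by more than $2V/(\alpha N)$ on at most $\alpha N$ cells. Lemma 1 now gives, with probability at least $1-p/2$, constants $c_l$ such that
$$\operatorname{Leb}\{|f_l-\phi_l-c_l|>C\tau\}\le\gamma\quad\text{for all }l. \tag{2}$$
We condition on a first half of the data for which (2) holds.

*One comparison.* Fix $k$. Shift constants between the components so that $\max f_l=0$ for $l\ne k$. Then $f_k$ and $h_{-k}=\sum_{l\ne k}f_l$ take values in $[-V,0]$. Up to a common positive factor, $R_i$ is an independent copy of
$$R(s)=e^D\big(e^s+\sigma\xi e^{-h_{-k}}\big),\qquad D=\sum_{l\ne k}(f_l-\phi_l-c_l),$$
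evaluated at $s=f_k(X_{ik})$. The random increasing function $R(\cdot)$ is independent of the $k$th coordinate.

By (2), the event $G=\{|D|\le C\tau,\ |\xi|\le2\}$ has probability at least $1/2$. On $G$, for $-V\le s<s+\Delta\le0$,
$$|R(s)-e^s|\le C\tau,\qquad R(s+\Delta)-R(s)\ge c\Delta .$$
Let $(R',G')$ be an independent copy. Since $\mathbb E\operatorname{sgn}(R(s)-R'(s))=0$ and $R$ is increasing,
$$\mathbb E\operatorname{sgn}\big(R(s+\Delta)-R'(s)\big)\ge\mathbb P\big(G,\ G',\ 0\le R'(s)-R(s)<c\Delta\big).$$
Cover $[e^s-C\tau,e^s+C\tau]$ by $n\le C(1+\tau/\Delta)$ half-open bins of length $c\Delta$. By Cauchy–Schwarz, with probability at least $1/(4n)$ both events occur and $R(s),R'(s)$ share a bin. By symmetry, the right side above is at least $1/(8n)\ge c\min(1,\Delta/\tau)$.

*The search.* Call an interval $Q$ *wrong* if $\theta_k\notin Q$ and $Q$ points away from $\theta_k$. If $Q$ has length $\ell$, its test has at least $m\ell/16$ pairs except with probability $2e^{-m\ell/64}$. If $\theta_k\notin Q$, then (1) gives $\Delta\ge\lambda(\ell/2)^\beta$ for every pair. Hoeffding's inequality, conditionally on the $k$th coordinates, gives for $\ell\ge r$
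$$\mathbb P(Q\text{ is wrong})\le3\exp\big(-cm\ell\min(1,\ell^{2\beta}/\tau^2)\big)\le3e^{-c\ell/r}.$$
Step (S4) retains $\theta_k$ unless a tested interval is wrong. While $\theta_k$ is retained, each tested interval of length $\ell$ is dyadic and within distance $2\ell$ of $\theta_k$. There are at most six such intervals. Summing over dyadic $\ell\ge Br$ and over the axes gives probability at most $p/2$ for a large constant $B$. Outside this event, every coordinate has error at most $4Br$. ∎

### B. Lower Bound

Let $h_0(x)=-\lambda-2\lambda\sum_k|x_k-\frac12|^\beta$. With $u=x_1-\frac12$, obtain $h_1$ by replacing the first profile $-2\lambda|u|^\beta$ with
$$\lambda\max\{-2|u|^\beta,\ B\varepsilon^\beta-3|u-\varepsilon|^\beta\}. \tag{3}$$
There is $v_0\ge1$ such that $|u-\varepsilon|^\beta-2|u|^\beta$ decreases in $|u|$ on each half-line $|u|\ge v_0\varepsilon$. Choose $B=B(\beta)$ so that the second term of (3) dominates for $|u|\le v_0\varepsilon$. Then (3) satisfies (A4) with mode $u=\varepsilon$. It differs from the old profile by at most $C\varepsilon^\beta$, and only for $|u|\le C\varepsilon$. Both fields satisfy (A3) when $\varepsilon$ is small.

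The total variation distance between the two data laws is at most $Cm\varepsilon$, which bounds the probability of sampling the modified strip. For $\sigma>0$, Pinsker's inequality also bounds it by $C\sqrt{m\varepsilon^{2\beta+1}}/\sigma$. It is therefore at most $1/2$ for $\varepsilon=c\max\{1/m,(\sigma^2/m)^{1/(2\beta+1)}\}$. Under one of the two fields, the error is then at least $\varepsilon/2$ with probability at least $1/4$. ∎

## Appendix C: Proof of Theorem 2

### A. Upper Bound

Let $U$ be uniform on the unit ball, and put $h_\varepsilon(x)=\mathbb Eh(x+\varepsilon U)$. A *frame* is a $d$-tuple from a fixed $m^{-2}$-net of the unit sphere of polynomial size. Let $B^\circ$ be a frame that approximates $(b_k)$. Then $h$ is within $Cm^{-2}$ of a sum of functions of $\langle a,x\rangle$, $a\in B^\circ$.

*A kernel that is valid for two frames.* Let $a_1,\dots,a_{2d}$ list the vectors of two frames $B,B'$, and let $\varepsilon\le s$. Take independent $W_j$, uniform on the ball of radius $s$ in $a_j^\perp$. Let $p_S$ be the density of $\varepsilon U+\sum_{j\in S}W_j$, and define
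$$\Psi=\sum_{\emptyset\ne S\subseteq\{1,\dots,2d\}}(-1)^{|S|+1}p_S .$$
This kernel is supported in the ball of radius $(2d+1)s$, and
$$\|\Psi\|_1\le4^d,\qquad\|\Psi\|_\infty\le C/(\varepsilon s^{d-1}).$$
The second bound holds because $W_j$ lies in any ball of radius $\varepsilon$ with probability at most $(\varepsilon/s)^{d-1}$, and further convolution cannot increase the supremum of a density.

If $\varphi$ depends only on $\langle a_j,x\rangle$, then adding $W_j$ does not change it. Pairing $S$ with $S\cup\{j\}$ gives
$$\int\Psi(y-x)\varphi(y)\,dy=\mathbb E\varphi(x+\varepsilon U). \tag{4}$$

*One round.* Suppose that $|g-h|\le\eta\le1$ on a cube $D$. Let $D'$ be $D$ with each face moved inward by $(2d+1)s$. For $x\in D'$, use $n$ fresh samples to form
$$T_{B,B'}(x)=\int\Psi(y-x)g(y)\,dy+\frac1n\sum_i\Psi(X_i-x)\big(Y_ie^{-g(X_i)}-1\big).$$
We have $g+e^{h-g}-1=h+O(\eta^2)$. By (4), the mean of $T_{B,B'}(x)$ is therefore $h_\varepsilon(x)+O(\eta^2+m^{-2})$ whenever $B$ or $B'$ equals $B^\circ$.

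For $j\ge2$, the $j$th absolute moment of each summand is at most $j!\,(C(\eta+\sigma))^j(\varepsilon s^{d-1})^{1-j}$. Put $\chi=L/(n\varepsilon s^{d-1})$. By Bernstein's inequality, with probability at least $1-m^{-2}$, all deviations from the mean are at most $C(\eta+\sigma)(\sqrt\chi+\chi)$. This holds simultaneously for all pairs of frames and all $x$ in a grid of mesh $m^{-2}$.

At grid points, define
$$g'(x)=\min_B\max_{B'}T_{B,B'}(x),$$
and extend $g'$ by nearest neighbours. This value lies between $\min_BT_{B,B^\circ}(x)$ and $\max_{B'}T_{B^\circ,B'}(x)$. Hence, on $D'$,
$$|g'-h_\varepsilon|\le C\big[\eta^2+m^{-2}+(\eta+\sigma)(\sqrt\chi+\chi)\big]. \tag{5}$$

*Iteration.* Put $\tau=\sigma+L/m$ and $\varepsilon_*=(\tau^2L/m)^{1/3}$, so that $L/m\le\varepsilon_*\le\tau$. The function $h$ is Lipschitz with constant $\Lambda'=1+d\Lambda$. For a large constant $A$, set
$$\varepsilon_j=A2^j\varepsilon_*,\qquad n_j=\Big\lfloor\frac m{8j^2}\Big\rfloor,\qquad s_j=\frac1{16(2d+1)j^2}.$$
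Let $J=O(L)$ be the first index with $\varepsilon_J\ge L^{-3}$. Then $\varepsilon_j\le2L^{-3}\le s_j$ for $1\le j\le J$.

To start, average a quarter of the readings over cubes of side $1/\lceil L^4\rceil$ and apply $\ln\max(\cdot,e^{-V})$. This estimates $h$ uniformly to within $O(L^{-4})$, with probability at least $1-m^{-2}$.

Now run the rounds $j=J,\dots,1$. We claim that $\eta=4\Lambda'\varepsilon_j$ is a valid error bound before round $j$. It is valid for $j=J$. In round $j$,
$$\chi\le\frac{Cj^{2d}2^{-j}L}{Am\varepsilon_*}\le\frac{C\varepsilon_*^2}{A\tau^2}.$$
The right side of (5) is thus at most $o(\varepsilon_j)+C(\eta+\varepsilon_*)/\sqrt A$, which is at most $\Lambda'\varepsilon_j$ for large $A$. Since $|h_{\varepsilon_j}-h|\le\Lambda'\varepsilon_j$, the new error is at most $2\Lambda'\varepsilon_j=4\Lambda'\varepsilon_{j-1}$. This proves the claim, and the last error is $O(\varepsilon_*)$.

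Run one more round with $n=\lfloor m/4\rfloor$, $s=s_1$ and $\varepsilon=(\tau^2L/m)^{1/(2\beta+1)}\ge\varepsilon_*$. In total, fewer than $m$ samples are used, and the final cube contains $[\frac14,\frac34]^d$. By (5), the result estimates $h_\varepsilon$ to within
$$C\big(\varepsilon_*^2+\tau\sqrt{L/(m\varepsilon)}\big)\le C\varepsilon^\beta .$$

*Localization.* Let $\hat\theta$ maximize this estimate on $[\frac14,\frac34]^d$, and put $u_k=\langle b_k,\hat\theta-\theta\rangle$. Clip each $u_k$ to $[-\varepsilon,\varepsilon]$ to obtain a point $x'$, which lies in the same cube. Smoothing moves each coordinate by at most $\varepsilon$, so (1) gives
$$\lambda\sum_k(|u_k|-\varepsilon)_+^\beta\le h_\varepsilon(x')-h_\varepsilon(\hat\theta)\le C\varepsilon^\beta .$$
Hence $\|\hat\theta-\theta\|\le C\varepsilon$. The total failure probability is $O(L/m^2)$. ∎

### B. Lower Bound

Let $x_0$ be the centre of the cube and $h_0(x)=-\lambda-2\lambda\|x-x_0\|^2$. This field is separable in every orthonormal basis. For a unit vector $b$, obtain $h_b$ by making the replacement (3) in the coordinate $u=\langle b,x-x_0\rangle$. Its target is $x_0+\varepsilon b$. With the profiles extended as constants outside $[-\sqrt d,\sqrt d]$, all these fields belong to the class.

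Put $\varepsilon=c_0(\sigma^2L/m)^{1/5}$ with $c_0\le1$, and $M=\lceil\varepsilon^{-1/2}\rceil\ge m^{1/11}$. Take $M$ directions in a coordinate plane, spaced by the angle $\pi/(2M)$. Each difference $G_b=e^{h_b}-e^{h_0}$ is $O(\varepsilon^2)$ and is supported on a slab of volume $O(\varepsilon)$. Two distinct slabs overlap in volume $O(\varepsilon^{3/2})$. Also $\varepsilon^4/\sigma^2\to0$, because $\sigma\ge L/m$.

The likelihood ratios $Z_b$ with respect to $h_0$ therefore satisfy
$$\mathbb E_0Z_bZ_{b'}=\big(\mathbb Ee^{G_b(X)G_{b'}(X)/\sigma^2}\big)^m\le\begin{cases}\exp(Cc_0^5L),&b=b',\\ \exp(CL\sqrt\varepsilon),&b\ne b'.\end{cases}$$
For small $c_0$, it follows that $\mathbb E_0(M^{-1}\sum_bZ_b)^2\to1$. The mixture of the alternatives is thus at total variation distance $o(1)$ from the law under $h_0$. Every alternative has its target at distance $\varepsilon$ from $x_0$, which proves (b). ∎

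## Appendix D: Proofs of Theorem 3 and Lemma 2

We first deduce the theorem. By symmetry, suppose that $\theta'_k\ge\theta_k+2r$, and put $\delta_k=g_k-f_k-c_k$. Lemma 2 gives $u\in[\theta_k,\theta_k+r]$ with $\delta_k(u)\ge-Vr$, and $u'\in[\theta'_k-r,\theta'_k]$ with $\delta_k(u')\le Vr$. Since $g_k(u)\le g_k(u')$,
$$f_k(\theta_k+r)-f_k(\theta'_k-r)\le f_k(u)-f_k(u')\le2Vr.$$
The last assertion of the theorem follows from (1). It remains to prove the lemma. After scaling, we may take $V=1$.

### A. Control on Most of Each Axis

Except with probability $Ce^{-cm}$, every box with sides at least $\alpha/16$ contains a sample. Let $a_k\le b_k$ be quantiles of $g_k$ at the levels $\alpha/8$ and $1-\alpha/8$. By unimodality, each of $\{g_k\ge b_k\}$ and $\{g_k\le a_k\}$ contains an interval of length $\alpha/16$. Comparing samples in the two product boxes gives $\sum_k(b_k-a_k)\le3$.

The set where $g_k\notin[a_k,b_k]$ consists of at most three intervals, of total length at most $\alpha/4$. It meets at most $\alpha N/4+6$ cells of the $N$-grid. On the other cells, $g_k-f_k$ agrees with a function of total variation at most 8. It thus oscillates by more than $\nu=16/(\alpha N)$ on at most $\alpha N/2$ of them.

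Lemma 1 now gives constants $c_k$ and $K=K(d)$ such that $\delta_k=g_k-f_k-c_k$ satisfies
$$\Big|\sum_k\delta_k(X_{ik})\Big|\le\frac Km\quad\text{for all }i,\qquad\operatorname{Leb}\Big\{|\delta_k|>\frac Km\Big\}\le\gamma\quad\text{for all }k. \tag{6}$$

Consider a grid of width $w=o(1)$ on axis $l$. The *triple* of a cell is its union with its two neighbours. A cell is *flat* if it is not an end cell and $f_l$ oscillates by at most $100dw$ on its triple. These oscillations sum to at most 6, so the cells that are not flat have total length at most $0.1/d$. Flatness depends only on $h$.

We use the following **spreading property**. Suppose that $u$ lies in a flat cell, $g_l$ is monotone on its triple, and $\pm\delta_l(u)>t$. Then $\pm\delta_l>t-100dw$ on the whole neighbour toward which $\pm g_l$ is non-decreasing.

### B. The Case $d\ge3$

Let $J=\lceil\sqrt{2\log_qm}\rceil$ and $A=192q$. For $0\le j\le J$, *level* $j$ is the grid with $\lceil m/(ALq^j)\rceil$ cells. Its width satisfies $ALq^j/(2m)\le w_j\le ALq^j/m$.

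With probability $1-O(1/m)$, the following hold for all $j<J$.

- **(E1)** Each level-$(j+1)$ cell of each axis contains at least $mw_{j+1}/2$ samples whose other coordinates all lie in flat level-$j$ cells.
- **(E2)** Let $S$ be a nonempty set of level-$(j+1)$ cells on one axis, and $T$ a nonempty set of level-$j$ cells on another. At most $2m|S|w_{j+1}|T|w_j+3L(|S|+|T|)$ samples lie in $S\times T$.

For (E1), the mean is at least $0.9mw_{j+1}$, and Chernoff's bound applies. For (E2), a binomial variable $Z$ satisfies $\mathbb P(Z>2\mathbb EZ+x)\le e^{-x}$, and there are at most $m^{|S|+|T|}$ choices of sets of given sizes.

Define $t_0=K/m$ and $t_{j+1}=q(t_j+100dw_j)+K/m$. Then $t_J\le CJLq^J/m\le C\rho^+$. Call a level-$j$ cell on axis $k$ *high* if $|\delta_k|>t_j$ throughout it. Let $\mu_j$ be the largest total length of high level-$j$ cells on a single axis. By (6), $\mu_j\le\gamma$. We claim that
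$$\mu_j\ge q^j\mu_{j+1}. \tag{7}$$

Suppose that $\mu_{j+1}>0$, and let $S$ be the set of high cells on an axis $k$ that attains it. By (6), each of the at least $m\mu_{j+1}/2$ samples supplied by (E1) has a coordinate $l\ne k$ with
$$|\delta_l(X_{il})|>(t_{j+1}-K/m)/q=t_j+100dw_j.$$
Fix a mode of $g_l$. Let $T_l$ consist of the neighbours of high level-$j$ cells on axis $l$, together with the cells whose triples contain this mode. The spreading property places $X_{il}$ in a cell of $T_l$, and $|T_l|\le2\mu_j/w_j+3$. By (E2),
$$\frac{m\mu_{j+1}}2\le2qm\mu_{j+1}(2\gamma+3w_j)+3qL(|S|+3)+\frac{6qL\mu_j}{w_j}.$$
The first term on the right is at most $m\mu_{j+1}/8$. So is the second, because $|S|+3\le4\mu_{j+1}/w_{j+1}$. The third is at most $m\mu_j/(16q^j)$. This proves (7).

If some level-$J$ cell were high, then (7) would give
$$\mu_0\ge q^{J(J-1)/2}w_J\ge q^{J(J+1)/2}/m\ge1,$$
contradicting $\mu_0\le\gamma$. Every interval of length $2w_J$ contains a level-$J$ cell, so the lemma holds for any $r\ge\max(2w_J,t_J)$.

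### C. The Case $d=2$

Use one grid, with $n=\lceil m/192\rceil$ cells of width $w$. Each $g_l$ is non-decreasing on $[0,\frac12]$ or non-increasing on $[\frac12,1]$. Fix one alternative for each axis, and fix signs $s_1=-s_2$. There are eight choices in all.

Call a cell *usable* if it is flat and its triple lies in the chosen half. Each axis has at least $n/3$ usable cells. For a usable cell $b$ on axis $l$, let $b^+$ be its neighbour in the direction in which the chosen alternative makes $s_lg_l$ non-decreasing. The map $b\mapsto b^+$ is injective.

Except with probability $e^{-cm}$, the sample can be coupled to contain two independent Poisson processes of intensity $m/3$. For a cell $a$ on axis $k$ and a usable cell $b$ on the other axis $l$, draw an arc $a\to b^+$ if process $k$ has a point with coordinates in $a$ and $b$. Arcs are independent, and each has probability at least $1-e^{-32/n}$. By (6) and the spreading property, an arc has the following effect: if $s_k\delta_k>t$ on $a$, then $s_l\delta_l>t-K/m-200w$ on $b^+$.

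Explore this graph breadth first from a run of $\lceil8L\rceil$ consecutive cells. Suppose that at most $\gamma n=n/128$ cells of each axis have been reached, and let $F$ be the current frontier. At least $n/4$ cells $b^+$ on the opposite axis are unreached. Each is reached from $F$ independently, with probability at least $16|F|/n$. By Chernoff's bound, the next frontier has size at least $2|F|$, except with probability $e^{-|F|/2}$.

Thus, except with probability $2m^{-4}$, more than $\gamma n$ cells of one axis are reached within $\log_2n$ steps. A union bound covers all runs and all eight choices. If $s_k\delta_k$ exceeded
$$K/m+(K/m+200w)\log_2n=O(L/m)$$
throughout a run, the second part of (6) would fail. Runs have length $O(L/m)$, so the lemma follows. ∎

## Appendix E: Proofs of Theorem 4 and Lemma 3

We first deduce the theorem. By reflection, assume that $\theta_1\le\frac12$. Take $t$ from Lemma 3 and put $\varepsilon=\lambda t/(4\Lambda)$, noting that $\Lambda\ge\lambda$. Let $\psi$ be the tent function on $[\theta_1,\theta_1+2\varepsilon]$ with slopes $\pm2\Lambda$. Apply the lemma with $I=[\theta_1,\theta_1+t]$ and $y_i=2\psi(X_{i1})/\lambda$. Then
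$$g(x)=h(x)+\psi(x_1)-\tfrac\lambda2\delta(x)$$
agrees with $h$ at every sample. Its components increase and then decrease with slope at least $\lambda/2$ in magnitude. Its mode is $(\theta_1+\varepsilon,\theta_2,\dots,\theta_d)$, as required. It remains to prove the lemma.

### A. The Case $d=2$

Take $t=L/(8m)$ and $S=\{i:X_{i1}\in I\}$. Form a weighted graph on the samples and an extra vertex $*$, with three kinds of edges:

- a type-2 edge of length $|X_{i2}-X_{j2}|$ between any two samples;
- a type-1 edge of length $|X_{i1}-X_{j1}|$ between any two samples outside $S$;
- an edge of length $\operatorname{dist}(X_{i1},I)$ from each $i\notin S$ to $*$.

Suppose that distinct vertices of $S\cup\{*\}$ are at path distance more than $2t$. The values $y_i$ on $S$ and $0$ at $*$ then extend to a 1-Lipschitz function $z$ on the graph, by McShane's extension theorem. Put $\delta_2(X_{i2})=z_i$ for all $i$. Put $\delta_1=0$ on $I$, and $\delta_1(X_{i1})=-z_i$ for $i\notin S$. Both functions are 1-Lipschitz, and their extensions to $[0,1]$ give the required $\delta$.

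Otherwise, take a violating path with the fewest edges, and delete $*$ if it is an endpoint. By the triangle inequality, what remains is a path through distinct samples $i_0,\dots,i_n$ whose edge types are $2,1,\dots,2$. It has length at most $2t$. Moreover, $X_{i_0,1}\in I$, and $X_{i_n,1}$ is within $2t$ of $I$.

For fixed indices, these two coordinates and the $n$ edge lengths are independent, and each length has density at most 2. The expected number of such paths is therefore at most
$$\sum_nm^{n+1}\cdot t\cdot5t\cdot\frac{(4t)^n}{n!}\le5mt^2e^{4mt}=o(1).$$

### B. The Case $d\ge3$

*Duality.* For $a\in\mathbb R^m$ with $\sum_ia_i=0$, define
$$W_k(u)=\sum_{i:X_{ik}\le u}a_i,\qquad\Phi(a)=\sum_k\int_0^1|W_k|.$$
The vectors $(\delta(X_i))_i$, for additive $\delta$ with 1-Lipschitz components, form a closed convex set that is invariant under adding constants. Integration by parts shows that its support function at $a$ is $\Phi(a)$. It is therefore enough to prove $\langle a,y\rangle\le\Phi(a)$ for all zero-sum $a$. Let $\Sigma(s)$ denote the sum of the $\lfloor s\rfloor$ largest values $|a_i|$.

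*Collisions.* For a set $P$ of samples, let $\operatorname{col}_w(P)$ count the pairs $(i,k)$, $i\in P$, for which $|X_{ik}-X_{i'k}|\le w$ for some $i'\in P$ with $i'<i$. Let $|P|=p$, and reveal the coordinates in index order. Each pair is counted with conditional probability at most $2pw$. Hence, if $2pw\le1$ and $\eta\ge0$, the probability that some set of size $p$ has $\operatorname{col}_w(P)>(1+\eta)p$ is at most
$$\binom mp2^{dp}(2pw)^{(1+\eta)p}\le\big[Cmw(2pw)^\eta\big]^p .$$

Set
$$j_0=\lceil\log_qL^2\rceil,\qquad J=\lfloor\sqrt{2\log_qm}\rfloor-7,\qquad w_j=q^j/m,\qquad s_j=mq^{-(j+5)^2/2}.$$
With probability $1-o(1)$, the following hold.

- **(F1)** For $w=1/(mL)$, every $P$ has $\operatorname{col}_w(P)\le|P|$.
- **(F2)** For $j_0<j\le J$, every $P$ with $|P|\le s_{j-1}$ has $\operatorname{col}_{w_j}(P)\le(1+4/j)|P|$.
- **(F3)** For $j_0<j\le J$, every interval of length $w_j$ on every axis contains at most $4q^j$ samples.

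For (F1), the bracket above is at most $C/L$. For (F2), we have $2pw_j\le q^{-j^2/2}$, so the bracket is at most $Cq^{-j}$. In both cases the probabilities sum to $o(1)$. Property (F3) follows from Chernoff's bound for a partition of width $w_j$, since $q^j\ge L^2$.

*An inequality at one scale.* Fix $a$ and $w$. Partition each axis into cells of length $w$ with a uniformly random shift, and write $a(Q)$ for the sum of the $a_i$ in a cell $Q$. Each $a(Q)$ is a difference of two values of some $W_k$. Averaging shows that, for some choice of shifts,
$$\sum_Q|a(Q)|\le2\Phi(a)/w,$$
where the sum runs over the cells of all axes.

Order the samples by decreasing $|a_i|$, and call the first sample of a cell its *leader*. Let $S$ be the first $\lfloor s\rfloor$ samples, $\mathcal N$ the set of cells that meet $S$, and $T$ the set of samples in these cells. The leader of each cell of $\mathcal N$ belongs to $S$. Let $n_i$ count the cells of $\mathcal N$ that contain $i$ but are not led by it.

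Every initial segment $P$ of $T$ satisfies $\sum_{i\in P}n_i\le\operatorname{col}_w(P)$. Suppose that $\operatorname{col}_w(P)\le(1+\eta)|P|$ for all these segments. Summation by parts then gives $\sum_{i\in P}n_i|a_i|\le(1+\eta)\sum_{i\in P}|a_i|$, in particular for $P=S$ and $P=T$. Separating the leader of each cell from its other samples, we obtain
$$\frac{2\Phi(a)}w\ge\sum_{i\in S}(d-n_i)|a_i|-\sum_{i\in T}n_i|a_i|\ge(q-\eta)\Sigma(s)-(1+\eta)\Sigma(|T|). \tag{8}$$

*Iteration.* First apply (8) with $s=m$ and (F1). Since $q\ge2$, this gives $\|a\|_1\le2mL\Phi(a)$.

Next take $w=w_j$ and $s=s_j$, for $j_0<j\le J$. By (F3), $|T|\le4dq^js_j\le s_{j-1}$, so (F2) allows $\eta=4/j$. With $z_j=q^j\Sigma(s_j)$, inequality (8) yields
$$z_j\le\frac{j+4}{j-2}\big(z_{j-1}+m\Phi(a)\big).$$
The product of these multipliers is $O(J^6)=O(L^3)$, and $z_{j_0}\le q^{j_0}\|a\|_1\le CL^3m\Phi(a)$. Therefore
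$$\Sigma(s_J)\le CL^6mq^{-J}\Phi(a)\le C\Phi(a)/\rho^- .$$

Finally, $t\le w_J$ and $s_J\ge4q^J$. By (F3), the vector $y$ has at most $s_J$ nonzero entries. Hence $\langle a,y\rangle\le t\,\Sigma(s_J)\le\Phi(a)$, provided that the constant in $t=c\rho^-$ is small enough. ∎
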